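# The Cost of an Outlier: Change of Variance as a Bound for All Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $m$ of $n$ observations be replaced by arbitrary values, chosen without seeing the others. We ask how many good observations this costs the best estimator of a scalar parameter under squared error. The risk is minimax in location models and is averaged over a smooth prior in general models. For fixed $m$ and regular models with bounded log-likelihood derivatives, the cost converges to an explicit constant. For one outlier in a symmetric location model, this constant is the change-of-variance sensitivity of the maximum likelihood estimator. Without the boundedness assumption it remains a lower bound, and it is always at least $m(m+1)$. At the normal with known scale the cost is found up to $o(m^2)$ for all $m=o(\sqrt n)$, and to this accuracy Huber estimators are optimal among all estimators.

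## 1. Introduction and Definitions

Hampel's change-of-variance curve (CVC) measures how the asymptotic variance of an M-estimator reacts to a little contamination. Rousseeuw (1981) showed that an upper bound on this curve (V-robustness) forces a bounded influence curve (B-robustness). He also showed that at the normal the estimators of Huber (1964) are the most efficient M-estimators under such a bound. The theory was carried over to regression and scale (Ronchetti and Rousseeuw, 1985; Hampel et al., 1986; Genton and Rousseeuw, 1995). It compares M-estimators with each other through the derivative of a limit. This leaves open what the CVC says about a sample containing an actual outlier, and whether some other procedure could do better.

The second question goes back to Anscombe (1960), who weighed the premium a rule pays on clean data against its protection from one outlier. Guttman and Smith (1969) compared particular rules numerically. The classical optimality theory concerns a number of outliers of order $n$ (Huber, 1964) or $\sqrt n$ (Rieder, 1994). The closest earlier work is that of Ruckdeschel (2010a, b), who expands the mean squared error of monotone M-estimators to order $n^{-2}$ in the latter setting and optimizes within that class.

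Here we treat fewer outliers and admit all estimators. In Sect. 2 the CVC turns out to give the exact unavoidable loss. In Sect. 3 we deduce that a bounded loss is possible only if the maximum likelihood estimator is B-robust. In Sect. 4 we solve Anscombe's problem asymptotically at the normal.

Let $\mathcal X$ be a locally compact separable metric space, with a measure that is finite on compact sets and positive on nonempty open sets. Let $f(x,\theta)>0$ be probability densities on $\mathcal X$, indexed by an open set $\Theta\subset\mathbb R^p$. We estimate the first coordinate $\theta_1$.

Suppose that $m$ positions of the sample hold fixed values $\mathbf x=(x_1,\dots,x_m)$, while the other observations are independent with density $f(\cdot,\theta)$. Denote by $M_m(T,\theta)$ the supremum of the mean squared error of an estimator $T$ over the positions and over $\mathbf x\in\mathcal X^m$. Thus the outliers may depend on $T$ and $\theta$, but not on the good observations. No symmetry is imposed on them. We consider two frameworks.

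**(L)** Here $f(x,\theta)=g(x-\theta)$ on $\mathbb R$, and $R(n,m)=\inf_T\sup_\theta M_m(T,\theta)$. Without loss of generality $g$ has median zero. We put $K=\mathbb R$ and $w\equiv1$.

**(P)** The model is arbitrary, and $R(n,m)=\inf_T\int M_m(T,\theta)w(\theta)\,d\theta$. Here $w$ is a $C^1$ probability density on $\mathbb R^p$ with compact convex support $K\subset\Theta$, and $\int|\nabla\log w|^rw<\infty$ for all $r\ge1$.

Under the expectation $E$, the parameter $\theta$ equals $0$ in (L) and has density $w$ in (P). We write $E_\theta$ for the expectation given $\theta$, and $\nabla$ for differentiation in $\theta$. We always assume:

(i) $\log f$ and its $\theta$-derivatives up to order four are jointly continuous;

(ii) the Fisher information $I(\theta)$ is finite, nonsingular and continuously differentiable;

(iii) in (L), $\int|x|^\delta g<\infty$ for some $\delta>0$; in (P), there are estimators $\tilde\theta_n$ such that on clean samples $\sup_{\theta\in K}E_\theta|\sqrt n(\tilde\theta_n-\theta)|^r=O(1)$ for all $r\ge1$.

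Where stated, we also use:

(iv) the $\theta$-derivatives of $\log f$ of orders one to four are bounded on $\mathcal X\times K$.

**Definition 1.** The *cost of $m$ outliers* is
$$d(n,m)=n\{1-R(n,0)/R(n,m)\}.$$

This is a deficiency in the spirit of Hodges and Lehmann (1970). At the normal it says exactly that $R(n,m)=1/(n-d(n,m))$.

Let $e$ be the first unit vector, and put $a=I^{-1}e$, $V=e\cdot a$ and
$$\ell(\mathbf x,\theta)=\sum_{j=1}^m\log f(x_j,\theta),\qquad \Omega=a\cdot\nabla\ell,\qquad \Gamma=\frac2w\operatorname{div}(w\,\Omega\,a).$$
Then $V$ is the asymptotic variance of the maximum likelihood estimator of $\theta_1$, and $\Omega$ is its influence curve summed over $x_1,\dots,x_m$. Differential expressions like $\Gamma$ are familiar from second order theory for clean data (Levit, 1980).

**Definition 2.** The *change-of-variance sensitivity of the model for $m$ outliers* is
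$$\kappa_m=m+\frac{E\,k_m(\theta)}{E\,V(\theta)},\qquad k_m(\theta)=\inf_{c\in\mathbb R}\ \sup_{\mathbf x\in\mathcal X^m}\{(\Omega-c)^2+\Gamma\}.$$

In (L), with $\Lambda=-g'/g$, this reads
$$\kappa_m=m+\frac1I\inf_c\sup_{\mathbf x}\Big\{\Big(\sum\Lambda(x_j)-c\Big)^2-2\sum\Lambda'(x_j)\Big\}.$$
For symmetric $g$ the supremum is even and convex in $c$, so we may take $c=0$. Hence
$$\kappa_1=\sup_x\{1+\Lambda^2(x)/I-2\Lambda'(x)/I\},\tag{1.1}$$
which is Rousseeuw's sensitivity $\kappa^*(\Lambda)$.

## 2. The Cost of Finitely Many Outliers

In this section $m\ge1$ is fixed and $N=n-m$. We write $Y_n=O_*(c_n)$ or $o_*(c_n)$ if every $L^r$ norm of $Y_n$, $r<\infty$, is $O(c_n)$ or $o(c_n)$. A variable that is $O_*(1)$ and tends to zero in probability is $o_*(1)$. A variable, or the indicator of an event, is *negligible* if it is $O_*(n^{-s})$ for all $s$.

In (L), order statistics of rank $n/2+O(1)$ are $O_*(n^{-1/2})$. This standard fact follows from Hoeffding's inequality on bounded intervals and from (iii) in the tails. We therefore take the sample median as $\tilde\theta_n$ in (L).

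Let $q_n(dt)$ be the posterior under $w$ given good observations $X_1,\dots,X_n$. Denote its mean by $\bar\theta_n$ and its covariance by $\Sigma_n$, and put $P_n=e\cdot\bar\theta_n$. We have
$$E\,\varphi(\theta,X)=E\int\varphi(t,X)\,q_n(dt)\tag{2.1}$$
for every integrable $\varphi$ in (P). In (L) a change of variables gives the same identity when $\varphi$ is invariant under a common shift of its arguments.

For any location family of densities on $\mathbb R^n$, the flat-prior posterior mean is minimax if its risk is finite (Girshick and Savage, 1951). So $R(n,0)=E(P_n-\theta_1)^2$ in both frameworks, for large $n$.

Put $u=t-\bar\theta_n$. From (2.1), the moments of $\tilde\theta_n$ and Jensen's inequality,
$$\bar\theta_n-\theta=O_*(n^{-1/2}),\qquad \int|u|^s\,dq_n=O_*(n^{-s/2})\quad(s\ge1).\tag{2.2}$$
Let $\Delta_n=n^{-1/2}I^{-1}\sum\nabla\log f(X_i,\theta)$. By the Bernstein–von Mises theorem, the total variation distance between the posterior law of $\sqrt n(t-\theta)$ and $\mathcal N(\Delta_n,I^{-1})$ tends to zero in probability (van der Vaart, 1998, Theorem 10.1). That theorem requires differentiability in quadratic mean, which follows from (i) and (ii) (ibid., Lemma 7.6), and uniformly consistent tests, which $\tilde\theta_n$ provides. In (L) we apply it to $X_2,\dots,X_n$ with the proper prior $g(X_1-\cdot)$.

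By (2.2) the posterior moments converge as well. Since $|\Delta_n|^2$ is uniformly integrable, we obtain
$$n\Sigma_n=I^{-1}+o_*(1),\qquad \int u^{\otimes3}dq_n=o_*(n^{-3/2}),\qquad E|\sqrt n(\bar\theta_n-\theta)-\Delta_n|^2\to0.\tag{2.3}$$
In particular $nR(n,0)\to EV$.

From now on $q,\bar\theta,\Sigma$ refer to $X_1,\dots,X_N$, and $\varepsilon=P_N-\theta_1$. Let $\hat\theta$ be the posterior mean computed from the whole sample $(X_1,\dots,X_N,\mathbf x)$ as if it were clean. In (L), we first restrict this posterior to the interval $J$ of radius one around the median of the whole sample. In (P) we put $J=K$.

Let $\mathcal C\subset\mathcal X^m$ be compact; under (iv) we also allow $\mathcal C=\mathcal X^m$. A remainder is *uniform on $\mathcal C$* if it has a bound of the stated order that does not depend on $\mathbf x\in\mathcal C$.

**Lemma 1.** *Uniformly on $\mathcal C$,*
$$\hat\theta-\bar\theta=\Sigma\{\nabla\ell(\mathbf x,\theta)+\nabla^2\ell(\mathbf x,\theta)(\bar\theta-\theta)\}+o_*(n^{-3/2}).$$

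*Proof.* With $u=t-\bar\theta$ and $v(t)=1_J(t)\exp\{\ell(\mathbf x,t)-\ell(\mathbf x,\bar\theta)\}$ we have $\hat\theta-\bar\theta=\int uv\,dq/\int v\,dq$.

In (L) the centre of $J$ lies between two order statistics of the good observations of rank $N/2+O(1)$. Hence $[\bar\theta-\frac12,\bar\theta+\frac12]\subset J\subset[-2,2]$ for all $\mathbf x$, outside a negligible event. In both frameworks Taylor's formula then gives, for all $t\in K$,
$$\big|v(t)-1-u\cdot\nabla\ell-\tfrac12u^{\top}(\nabla^2\ell+\nabla\ell\,\nabla\ell^{\top})u\big|\le C|u|^3,$$
with derivatives taken at $\bar\theta$. (For $t\notin J$ use $|u|\ge\frac12$.)

By (2.2) and (2.3), the numerator is $\Sigma\nabla\ell(\mathbf x,\bar\theta)+o_*(n^{-3/2})$. The denominator is $1+O_*(n^{-1})$, and so exceeds $\frac12$ outside a negligible event. The exceptional events do not matter, because $\hat\theta-\bar\theta=O_*(1)$ uniformly. Expanding $\nabla\ell(\mathbf x,\bar\theta)$ about $\theta$ completes the proof. ∎

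Define the vectors
$$\beta_n(\theta)=n^2E_\theta[\varepsilon\,\Sigma e],\qquad \beta=w^{-1}\sum_i\partial_i(w\,a_i\,a),$$
and note that $\Gamma=2\beta\cdot\nabla\ell+2a^\top\nabla^2\ell\,a$.

**Lemma 2.** *In (L), $\beta_n=\beta=0$. In (P), $E[\varphi(\theta)\beta_n]\to E[\varphi(\theta)\beta]$ for every $C^2$ function $\varphi$, and under (iv) also $E|\beta_n-\beta|\to0$.*

*Proof.* In (L), $\Sigma$ is shift invariant, so (2.1) gives $\beta_n=0$. In (P), (2.1)–(2.3) and integration by parts give
$$E[\varphi\beta_n]=-n^2E[\operatorname{Cov}_q(t_1,\varphi(t))\,\Sigma e]\to-E[(a\cdot\nabla\varphi)\,a]=E[\varphi\beta].$$

Assume (iv). It now suffices to show that $\beta_n$ converges in $L^1(w)$. Put $L(t)=\sum_{i\le N}\log f(X_i,t)$ and $\sigma=\nabla\log w$. Integration by parts in the posterior yields
$$\int(\nabla L+\sigma)\,dq=0,\qquad\int(\nabla L+\sigma)u^\top dq=-\mathrm{Id}.$$
A draw $t$ from $q$ has marginal density $w$, and $t-\theta\to0$ in probability. Since $\sigma$ is continuous on $\{w>0\}$ and has all moments, $\int|\sigma(t)-\sigma(\theta)|^2dq=o_*(1)$.

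Expand $\nabla L$ about $\bar\theta$ to second order, with remainder $O(n|u|^3)$. By (2.2) and (2.3), the two identities become
$$\nabla L(\bar\theta)=\zeta(\theta)+o_*(1),\qquad \nabla^2L(\bar\theta)\Sigma=-\mathrm{Id}+o_*(n^{-1/2}),$$
where $\zeta=-\sigma-\frac12W[I^{-1}]$ and $W=E_\theta\nabla^3\log f$.

Let $Z_1=N^{-1/2}\nabla L(\theta)$, $Z_2=N^{-1/2}(\nabla^2L(\theta)+NI)$ and $\xi=I^{-1}Z_1$. Expanding the last two equations about $\theta$ gives
$$\sqrt N(\bar\theta-\theta)=\xi+N^{-1/2}I^{-1}\{Z_2\xi+\tfrac12W[\xi,\xi]-\zeta\}+o_*(n^{-1/2}),$$
$$N\Sigma=I^{-1}+N^{-1/2}I^{-1}\{Z_2+W[\xi]\}I^{-1}+o_*(n^{-1/2}).$$
Therefore $N^2\varepsilon\Sigma e=\sqrt N\,\xi_1a+Q(Z_1,Z_2)+o_*(1)$, where $Q$ is a polynomial of degree at most two with coefficients depending only on $\theta$. Given $\theta$, the pair $(Z_1,Z_2)$ is centred and its covariance does not depend on $n$. So $E_\theta\xi_1=0$, and $E_\theta Q$ does not depend on $n$. This proves the convergence. ∎

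**Theorem 1.** *In both frameworks, under (i)–(iii) and for every fixed $m\ge1$,*
$$\liminf_{n\to\infty}d(n,m)\ge\kappa_m.$$
*If (iv) also holds, then $\kappa_m<\infty$ and $d(n,m)\to\kappa_m$.*

*Proof.* Since $nR(n,0)\to EV$, it suffices to prove the corresponding statements for $n^2\{R(n,m)-R(n,0)\}$, with $E[mV+k_m]$ in place of $\kappa_m$.

1\. *A risk expansion.* Let $c(\cdot)$ be bounded and Lipschitz, and constant in (L). Put $T^c=e\cdot\hat\theta-c(\hat\theta)/n$ and $D=T^c-P_N$. By Lemma 1,
$$D=e\cdot(\hat\theta-\bar\theta)-c(\bar\theta)/n+O_*(n^{-2}),\qquad nD=\Omega-c(\theta)+o_*(1).$$
By (2.3), $nE_\theta[\varepsilon(\bar\theta-\theta)]\to a$ in mean. Inserting Lemma 1 into $2\varepsilon D$, we find
$$n^2E_\theta[(T^c-\theta_1)^2-\varepsilon^2]=(\Omega-c)^2+\Gamma+2(\beta_n-\beta)\cdot\nabla\ell-2nE_\theta[\varepsilon c(\bar\theta)]+r_n,\tag{2.4}$$
where $E\sup_{\mathcal C}|r_n|\to0$. The term $E_\theta[\varepsilon c(\bar\theta)]$ does not involve $\mathbf x$, and it has mean zero by (2.1).

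2\. *Missing observations.* Take $\mathbf x=(X_{N+1},\dots,X_n)$. Then $\hat\theta=\bar\theta_n$ in (P). In (L) their difference is negligible, because $\int_{|u|>1/2}(1+|u|)\,dq_n$ is negligible by (2.2). By (2.1), $R(N,0)-R(n,0)=E(P_n-P_N)^2$. Apply Lemma 1 on the event $\{\mathbf x\in\mathcal C\}$ and let $\mathcal C$ increase. This gives
$$\liminf n^2\{R(N,0)-R(n,0)\}\ge E\,\Omega^2=m\,EV.\tag{2.5}$$
Under (iv) we may take $\mathcal C=\mathcal X^m$, and the sequence converges to $m\,EV$.

3\. *The upper bound.* Assume (iv). The estimator $T^c$ is symmetric in the observations, and equivariant in (L). So (2.4) and Lemma 2 give
$$\limsup n^2\{R(n,m)-R(N,0)\}\le E\sup_{\mathbf x}\{(\Omega-c(\theta))^2+\Gamma\}<\infty.$$
Since $\Omega$ is bounded, the minimizing $c$ in Definition 2 is unique, bounded and measurable in $\theta$. The supremum is Lipschitz in $c$ on bounded sets, uniformly in $\theta$. Mollifying the minimizer therefore brings the right side arbitrarily close to $Ek_m$. Together with part 2 this proves the upper bound.

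4\. *Random outliers.* We now drop (iv). Let $h(\mathbf x,\theta)$ be a probability density in $\mathbf x$ of the following kind. In (P) it is a finite mixture of bounded, compactly supported densities, with weights that are smooth in $\theta$. In (L) it is a smooth, compactly supported function of $(x_j-\theta)_{j\le m}$.

Fix $0<\delta<1$ and put $\rho=\delta+(1-\delta)h\exp(-\ell)$. This function and its first two $\theta$-derivatives are bounded on $\mathcal X^m\times K$. Draw the outliers from the density $\rho\exp(\ell)$ and put them in random positions. The sample then has density $U(\theta)\prod f(X_i,\theta)$, where $U(\theta)$ is the average of $\rho(X_{i_1},\dots,X_{i_m},\theta)$ over all $m$-tuples of distinct indices.

The Bayes risk of this experiment, or in (L) its minimax risk, is at most $R(n,m)$. Its posterior is proportional to $U\,q_n$. By (2.1),
$$R(n,m)\ge E[(P_n-\theta_1)^2U(\theta)]-E\,\frac{\operatorname{Cov}_{q_n}(t_1,U(t))^2}{\int U\,dq_n}.\tag{2.6}$$
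By the law of large numbers for U-statistics, $U(\theta)\to1$ and $\nabla U(\theta)\to-(1-\delta)\int h\nabla\ell$. Since $U\ge\delta$, it follows from (2.2) and (2.3) that $n^2$ times the last expectation tends to $(1-\delta)^2E(\int\Omega h)^2$.

The first expectation in (2.6) equals
$$\delta R(n,0)+(1-\delta)E[(P_n-\theta_1)^2h\exp(-\ell)],$$
with $\mathbf x=(X_{N+1},\dots,X_n)$. As $h\exp(-\ell)$ is bounded, part 2 allows us to replace $P_n$ by $T^0$. Now integrate (2.4) against $h$. The term containing $\beta_n-\beta$ vanishes in the limit by Lemma 2, because $\int h\nabla\ell$ is $C^2$ in $\theta$. Using (2.5) and letting $\delta\to0$, we obtain
$$\liminf n^2\{R(n,m)-R(n,0)\}\ge E\Big[mV+\operatorname{Var}_h\Omega+\int\Gamma h\Big].\tag{2.7}$$

5\. *The choice of $h$.* Let $F\subset\mathcal X^m$ be finite, and let $H$ range over the distributions on $F$. The minimax theorem gives
$$\max_H\Big\{\operatorname{Var}_H\Omega+\int\Gamma\,dH\Big\}=\min_c\max_{\mathbf x\in F}\{(\Omega-c)^2+\Gamma\}=:k_F(\theta).\tag{2.8}$$
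Choose maximizing weights measurably in $\theta$ and mollify them; in (L) they are constants. Replace the point masses by densities on shrinking neighbourhoods. On compact sets of $\mathbf x$, $\Omega$ is bounded and $|\Gamma|\le C(1+|\nabla\log w|)$. By dominated convergence, the right side of (2.7) comes arbitrarily close to $E[mV+k_F]$.

Finally let $F$ increase to a dense set. The functions of $c$ in (2.8) increase and have compact sublevel sets, so $k_F\uparrow k_m$. Each $k_F$ is integrable, and monotone convergence finishes the proof. ∎

**Corollary.** *In a symmetric location model satisfying (i)–(iv), $d(n,1)\to\kappa^*(\Lambda)$. The localized Pitman estimator $\hat\theta$ attains this cost.*

For example, Student's distribution with $\nu$ degrees of freedom has $\Lambda(x)=(\nu+1)x/(\nu+x^2)$ and $I=(\nu+1)/(\nu+3)$. By (1.1), one outlier costs
$$1+\frac{(\nu+3)^3}{4\nu(\nu+5)}$$
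observations in the limit. At the Cauchy this is $11/3$. The worst positions there are $\pm\sqrt2$, whereas the influence curve peaks at $\pm1$.

## 3. Finite Cost and B-robustness

Let $\gamma(\theta)$ be half the range of the influence curve $x\mapsto a\cdot\nabla\log f(x,\theta)$. In a symmetric location model this is the gross-error sensitivity of the maximum likelihood estimator. For location M-estimators the inequalities $\kappa^*\ge1+(\gamma^*)^2/V\ge2$ are known (Hampel et al., 1986, Sect. 2.5). Through Theorem 1, the following analogue constrains every estimator.

**Theorem 2.** *In both frameworks, under (i)–(iii),*
$$\kappa_m\ge m+m^2\,\frac{E\gamma^2}{EV}\ge m(m+1).$$
*Under (iv), moreover, $\kappa_m/m^2\to E\gamma^2/EV$ as $m\to\infty$.*

*Proof.* Consider (P) first. Let $\Omega^+(\theta)$ and $\Omega^-(\theta)$ be the maximum and minimum of $\Omega$ over a finite set $F\subset\mathcal X^m$. These functions are Lipschitz on $K$. Wherever they are differentiable, their gradients equal those of $\Omega(\mathbf x^\pm,\cdot)$, where $\mathbf x^\pm$ attain the extremes. Putting mass $\frac12$ at each of $\mathbf x^\pm$ in (2.8), we get almost everywhere
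$$k_m\ge\tfrac14(\Omega^+-\Omega^-)^2+w^{-1}\operatorname{div}\{w(\Omega^++\Omega^-)a\}.$$
The last term has mean zero, since $w$ has compact support. Letting $F$ increase to a dense set gives $Ek_m\ge m^2E\gamma^2$.

In (L) we use Rousseeuw's blow-up argument. Suppose $k_m<k<\infty$, and place all outliers at one point $x$. For some $c$, the function $y=m\Lambda/I-c$ then satisfies $y'\ge\frac I2(y^2-k)$ on $\mathbb R$. If $y(x_0)^2>k$ and $y(x_0)\ge0$, then $y$ increases to the right of $x_0$ and reaches $+\infty$ at a finite point. If $y(x_0)^2>k$ and $y(x_0)<0$, it reaches $-\infty$ at a finite point to the left. Both are impossible, so $k\ge\sup y^2\ge m^2\gamma^2$.

The second inequality holds because a variance is at most the square of half the range, so $V\le\gamma^2$. Under (iv) we have $|\Gamma|\le Cm(1+|\nabla\log w|)$. Taking $c$ to be the midrange of $\Omega$ gives $Ek_m\le m^2E\gamma^2+O(m)$. ∎

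**Corollary.** *Under (i)–(iii), if $d(n,1)$ does not tend to infinity, then the influence curve of the maximum likelihood estimator of $\theta_1$ is bounded for $w$-almost every $\theta$.*

The bound $m(m+1)$ cannot be improved. For $g\propto(\cosh x)^{-\alpha}$ we have $\Lambda=\alpha\tanh x$ and $I=\alpha^2/(1+\alpha)$. Hence $\kappa_m=m+(1+\alpha)m^2$, and $\alpha>0$ may be arbitrarily small. The logistic corresponds to $\alpha=2$, where one outlier costs four observations.

## 4. Optimality of the Huber Estimators

We now take (L) with the standard normal density $\phi$. By Sect. 3 the cost of even one outlier is unbounded. We allow $m=m_n$ to vary, with $1\le m=o(\sqrt n)$, and put
$$\mathcal E_j(T)=n^2\sup_\theta M_j(T,\theta)-n\qquad(j=0,m).$$
Thus $\mathcal E_0(T)$ is Anscombe's premium, counted in observations.

Let $\psi_b(x)=\max(-b,\min(x,b))$ and $\chi(x)=x-\psi_b(x)$. The Huber estimator $H_b$ is the midpoint of the set of roots $t$ of $\sum\psi_b(y_i-t)=0$, where $y_1,\dots,y_n$ is the sample. Fix $0<\tau\le2$, let $X$ be standard normal, and define $b=b_n$ by
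$$nE\chi^2(X)=\tau m^2.\tag{4.1}$$
Then $b\to\infty$. With $\nu=\phi(b)/b$, we have for any integrable function of $b(X-b)$
$$E\,F(b(X-b))=\nu\int F(t)\exp\{-t-t^2/(2b^2)\}\,dt.\tag{4.2}$$
Hence $E\chi^2(X)\sim4\nu/b^2$. Writing $L=\log(n/m^2)$, we get
$$n\nu\sim\tau m^2b^2/4,\qquad b^2=2L-3\log L-\log(\pi\tau^2)+o(1).\tag{4.3}$$
In particular $mb^j/\sqrt n\to0$ for every $j$.

**Lemma 3.** *We have $\mathcal E_0(H_b)=m^2(\tau+o(1))$ and $\mathcal E_m(H_b)\le m+m^2(b^2+\tau+o(1))$.*

*Proof.* Let $\theta=0$, $N=n-m$ and $H=H_b$. All bounds below are uniform in $\mathbf x$.

If $H>t$, then $\sum_{i\le N}\psi_b(X_i-t)\ge-mb$. For $0\le t\le1$ and large $b$, this sum has mean at most $-Nt/2$, and it is a $\sqrt N$-Lipschitz function of the $X_i$. Gaussian concentration and symmetry give
$$\Pr(|H|>t)\le2\exp(-Nt^2/32)\qquad(4mb/N\le t\le1).$$
Also $|H|\le1+\max|X_i|$ once $mb<N$. Hence $\|H\|_4=O(n^{-1/2})$, and the event $|H|>1/b$ is negligible.

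Let $Y$ be the mean of the good observations, and put $D=H-Y$. By equivariance,
$$D=H_b(X_1-Y,\dots,X_N-Y,x_1-Y,\dots,x_m-Y).$$
The residuals $X_i-Y$ are independent of $Y$, and $H_b$ is nondecreasing in each argument. Thus $E[YD]\le0$, so $EH^2\le1/N+ED^2$.

The defining equation gives $ND=\sum_j\psi_b(x_j-H)-\sum_i\chi(X_i-H)$. Replacing $H$ by $0$ on the right changes it by at most $n|H|$. On $\{|H|\le1/b\}$ the change is at most $(m+B)|H|$, where $B=\#\{i:|X_i|>b-1/b\}$. This binomial variable has $\|B\|_4=O(n\nu)=O(m^2b^2)$. The $L^2$ norm of the change is therefore $O(m^2b^2/\sqrt n)=o(m/b)$.

Now $|\sum\psi_b(x_j)|\le mb$, while $\sum\chi(X_i)$ is centred with variance at most $\tau m^2$. Hence $\|ND\|_2\le m\sqrt{b^2+\tau}+o(m/b)$, and
$$n^2EH^2-n\le nm/N+(n/N)^2m^2(b^2+\tau+o(1))=m+m^2(b^2+\tau+o(1)).$$
Without outliers, $D$ is independent of $Y$, and the same calculation gives $\|nD\|_2=m\sqrt\tau+o(m)$. ∎

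**Lemma 4.** *Let $\lambda=2/\tau-1$. Uniformly over all estimators $T$,*
$$\lambda\,\mathcal E_0(T)+\mathcal E_m(T)\ge m+m^2(b^2+2-o(1)).$$

*Proof.* We hide all the outliers just beyond $b$, or all just beyond $-b$. For $m=1$ the construction is a smoothed form of Huber's least favourable tails.

1\. *The outlier distribution.* Fix $\alpha\ge2$; constants may depend on it. Put
$$s(t)=\alpha^{-1}\log(1+e^{\alpha t}),\qquad v(t)=m\int_0^\infty e^{-(m-1)z}s(t-z)\,dz.$$
Then $v'+(m-1)v=ms$. Also $0\le v'\le\alpha v$, since $s$ satisfies the same inequalities. Uniformly in $m$, we have $v(t)\le C\min(e^{\alpha t},1+t^2)$.

Let $S_0,S_1,S_2$ be the integrals of $s$, $ts$ and $s^2$ against $e^{-t}dt$. They tend to $1,2,2$ as $\alpha\to\infty$. By Fubini's theorem, $\int ve^{-t}dt=S_0$ and $\int tve^{-t}dt=S_1+S_0/m$.

Define $r(x)=v(b(x-b))/A$, with $A$ chosen so that $Er(X)=1$. Then $0\le r'\le\alpha br$. By (4.2), $A\sim\nu S_0$, $Er^j=O(\nu^{1-j})$ for $j=2,4$, and
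$$\mu:=E[Xr(X)]=Er'(X)=b+b^{-1}\{S_1/S_0+1/m+O(b^{-2})\}.$$
Let $U$ be the U-statistic of $X_1,\dots,X_n$ with kernel
$$\rho(\mathbf x)=\tfrac12\prod_{j=1}^m r(x_j)+\tfrac12\prod_{j=1}^m r(-x_j).$$

2\. *An information bound.* The density $(\lambda+U)\prod\phi(X_i)/(\lambda+1)$ is a mixture of the clean model and a model with $m$ outliers. Let $\mathcal I$ be the Fisher information of its location family. The van Trees inequality bounds the Bayes risk below by $1/(\mathcal I+\mathcal I_0)$, where $\mathcal I_0$ is the information of a smooth, compactly supported prior (Gill and Levit, 1995). Letting $\mathcal I_0\to0$, we see that every estimator has maximal risk at least $1/\mathcal I$.

Put $\partial=\sum_i\partial/\partial X_i$ and $G=E[((\sum X_i)^2-n)U]$. Gaussian integration by parts gives $E[(\sum X_i)\partial U]=G$, so
$$(\lambda+1)(n-\mathcal I)=G-E\frac{(\partial U)^2}{\lambda+U}.$$
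Since $n^2/\mathcal I-n\ge n-\mathcal I$, it follows that
$$\lambda\mathcal E_0(T)+\mathcal E_m(T)\ge G-E\frac{(\partial U)^2}{\lambda+U}.\tag{4.4}$$
Given their side, the sum of the outliers has mean $\pm m\mu$. Therefore
$$G\ge m^2\mu^2-m=m+m^2(b^2+2S_1/S_0+o(1)).\tag{4.5}$$

3\. *The size of $\partial U$.* We use Hoeffding's orthogonal decomposition. If a symmetric kernel has $j$th canonical component $h_j$, the $j$th term of its U-statistic has second moment
$$\binom mj^2\binom nj^{-1}Eh_j^2\le(m^2/n)^jEh_j^2.$$
For a product of functions of single variables, this component is obtained by centring the first $j$ factors and replacing the others by their means. The $j$th components of $\rho$ and $\partial\rho$ thus have norms at most $(Er^2)^{j/2}$ and $m\alpha b(Er^2)^{j/2}$.

Put $\eta=m^2Er^2/n$, which is $O(b^{-2})$ by (4.3). The terms of $\partial U$ with $j\ge2$ contribute $O(m^2b^2\eta^2)=o(m^2)$. By symmetry $E\,\partial U=0$. The first component of $\partial\rho$ is $\frac12\{y(x)-y(-x)\}$, where
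$$y=r'+(m-1)\mu r=\frac{mb}A\{s+O(b^{-2})v\}\ge0,$$
with $s$ and $v$ evaluated at $b(x-b)$. Its second moment is at most $\frac12Ey^2$. From (4.2) and (4.3),
$$E(\partial U)^2\le m^2\Big\{\frac{2S_2}{\tau S_0^2}+o(1)\Big\}.\tag{4.6}$$

4\. *The denominator.* The linear term of $U-1$ has fourth moment at most $3\eta^2+O(m^4/(n\nu)^3)=O(b^{-4})$. The remaining terms have second moment $O(\eta^2)=O(b^{-4})$. So for fixed $0<\delta<1$ we have $\Pr(U<1-\delta)=O(b^{-4})$.

Since $|\partial U|\le m\alpha bU$, this event contributes $O(m^2b^{-2})$ to the expectation in (4.4). On its complement $\lambda+U\ge2(1-\delta)/\tau$. By (4.4)–(4.6),
$$\lambda\mathcal E_0(T)+\mathcal E_m(T)\ge m+m^2\Big\{b^2+\frac{2S_1}{S_0}-\frac{S_2}{(1-\delta)S_0^2}-o(1)\Big\}.$$
Let $\delta\to0$ and $\alpha\to\infty$. ∎

**Theorem 3.** *Consider the normal location model with unit variance. Let $1\le m=o(\sqrt n)$, fix $0<\tau\le2$, and define $b$ by (4.1). Then*
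$$\mathcal E_0(H_b)=m^2(\tau+o(1)),\qquad \mathcal E_m(H_b)=m+m^2(b^2+\tau+o(1)).$$
*Every sequence of estimators with $\mathcal E_0(T)\le\mathcal E_0(H_b)+o(m^2)$ satisfies*
$$\mathcal E_m(T)\ge\mathcal E_m(H_b)-o(m^2).$$
*For $\tau=2$ this holds without the side condition. Consequently, with $L=\log(n/m^2)$,*
$$d(n,m)=m+m^2\{2L-3\log L+2-\log4\pi+o(1)\}.$$

*Proof.* We have $\lambda\tau=2-\tau$. Under the side condition, Lemmas 3 and 4 therefore give $\mathcal E_m(T)\ge m+m^2(b^2+\tau-o(1))$. By Lemma 3, $H_b$ attains this bound. When $\tau=2$ we have $\lambda=0$, and the side condition is not used.

Finally, $\mathcal E=n^2R(n,m)-n$ is $O(m^2b^2)$. Hence $d(n,m)=n\mathcal E/(n+\mathcal E)=\mathcal E+o(m^2)$, and (4.3) gives the formula. ∎

In particular, one outlier in a normal sample costs
$$2\log n-3\log\log n+3-\log4\pi+o(1)$$
observations. Since $\kappa^*(\psi_b)=1+b^2+o(1)$, the theorem also gives $\mathcal E_1(H_b)=\mathcal E_0(H_b)+\kappa^*(\psi_b)+o(1)$. For every fixed premium up to the minimax one, the trade-off that Rousseeuw found among M-estimators is thus the best possible among all estimators, up to a vanishing fraction of one observation.

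*Remark.* Limiting the influence of an outlier is not enough to achieve this. Consider the rule that deletes the observation farthest from the mean if its distance exceeds $b=\sqrt{2\log n}+1$, and then averages. Let $\theta=0$, put one outlier at $x=bn/(n-1)$, and let $Y$ be the mean of the good observations. Always $|T-Y|\le C(b+\max|X_i|)/n$. With probability tending to one no good observation is deleted, and the outlier is kept exactly when $Y\ge0$, so that $T-Y=1_{\{Y\ge0\}}(x-Y)/n$. Hence
$$\mathcal E_1(T)\ge2n^2E[Y(T-Y)]=(2+o(1))\sqrt{(n\log n)/\pi},$$
against about $2\log n$ for the Huber estimator. The difference comes from the downward jump of the rejection rule, which the gross-error sensitivity ignores and the CVC penalizes.

## References

1. Anscombe, F.J.: Rejection of outliers. Technometrics **2**, 123–147 (1960)
2. Genton, M.G., Rousseeuw, P.J.: The change-of-variance function of M-estimators of scale under general contamination. J. Comput. Appl. Math. **64**, 69–80 (1995)
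3. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli **1**, 59–79 (1995)
4. Girshick, M.A., Savage, L.J.: Bayes and minimax estimates for quadratic loss functions. Proc. Second Berkeley Sympos. Math. Statist. Probab., 53–73 (1951)
5. Guttman, I., Smith, D.E.: Investigation of rules for dealing with outliers in small samples from the normal distribution I: Estimation of the mean. Technometrics **11**, 527–550 (1969)
6. Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J., Stahel, W.A.: Robust Statistics: The Approach Based on Influence Functions. New York: Wiley 1986
7. Hodges, J.L., Lehmann, E.L.: Deficiency. Ann. Math. Statist. **41**, 783–801 (1970)
8. Huber, P.J.: Robust estimation of a location parameter. Ann. Math. Statist. **35**, 73–101 (1964)
9. Levit, B.Y.: On asymptotic minimax estimates of the second order. Theory Probab. Appl. **25**, 552–568 (1980)
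10. Rieder, H.: Robust Asymptotic Statistics. New York: Springer 1994
11. Ronchetti, E., Rousseeuw, P.J.: Change-of-variance sensitivities in regression analysis. Z. Wahrscheinlichkeitstheorie verw. Gebiete **68**, 503–519 (1985)
12. Rousseeuw, P.J.: A new infinitesimal approach to robust estimation. Z. Wahrscheinlichkeitstheorie verw. Gebiete **56**, 127–132 (1981)
13. Ruckdeschel, P.: Higher order expansion for the MSE of M-estimators on shrinking neighborhoods. arXiv:1006.0037 (2010a)
14. Ruckdeschel, P.: Consequences of higher order asymptotics for the MSE of M-estimators on neighborhoods. arXiv:1006.0123 (2010b)
15. van der Vaart, A.W.: Asymptotic Statistics. Cambridge: Cambridge University Press 1998
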